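# How Often Must a Bellman Update Revisit the Samples? A Threshold at $q=2$ for Wasserstein Distributionally Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust Markov decision processes hedge against errors in $N$ sampled transition kernels. With $S$ states and $A$ actions, the fast Bellman update of Yu et al. (2023) treats one sampled row at a time, and it returns to each of the $NA$ rows $O(\log^2\epsilon^{-1})$ times. We determine how many such visits are needed when a visit may perform any computation on one row and report $B$ bits.

Consider the type-$q$ Wasserstein ball with the $L_q$ norm and accuracy $\epsilon=1/S$. Suppose that $N,A\ge2$, that $B\ge\log^2\epsilon^{-1}$, and that $NAB$ is at most a small power of $S$. The optimal deterministic number of visits per row is $\Theta(\log\epsilon^{-1}/\log B)$ for $q=1$ and for $2<q<\infty$, and it is $\Theta(1)$ for $q=\infty$. For $1<q\le2$, provided that $\log N\le\sqrt{\log\epsilon^{-1}}$, it is $\Theta(\sqrt{\log\epsilon^{-1}/\log B})$. Randomization does not change these rates when $N$ is polynomial in $B$. The bounds use no complexity assumption. They concern visits, not arithmetic operations.

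## 1 Introduction

The transition probabilities of a Markov decision process (MDP) are usually estimated from data. A Wasserstein distributionally robust MDP accounts for the estimation error by optimizing against every distribution of kernels that is close to an empirical one. Each Bellman update then becomes a convex program that couples all samples and all actions.

Yu et al. (2023) removed this coupling with two nested bisections. Their algorithm repeatedly solves a small subproblem for one row of one sampled kernel and keeps only a value and a slope. If the subproblem takes time $h_q(S)$, their Theorem 4.5 gives the complexity
$$O\big(h_q(S)\,NA\log\epsilon_1^{-1}\log\epsilon_2^{-1}+AS\big),$$
where $\epsilon_1,\epsilon_2$ are the bisection tolerances. The two logarithms count the returns to each row. They become passes when the rows are streamed, and communication rounds when the rows are stored separately.

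We ask how far any decomposition into rows can reduce this count. The subproblem may be replaced by an arbitrary function of one row with a $B$-bit answer. Under the assumptions in the abstract, and with $L=\log\epsilon^{-1}$, the number of visits per row is as follows.

| Order | Yu et al. (2023) | Optimal (deterministic) |
|---|---|---|
| $q=1$ | $O(L^2)$ | $\Theta(L/\log B)$ |
| $1<q\le2$ | $O(L^2)$ | $\Theta(\sqrt{L/\log B})$ |
| $2<q<\infty$ | $O(L^2)$ | $\Theta(L/\log B)$ |
| $q=\infty$ | $1$ | $\Theta(1)$ |

The three orders for which Yu et al. design solvers, $q=1,2,\infty$, therefore have three different complexities. The Euclidean update needs far fewer visits than even a single bisection, and this advantage disappears for every finite $q>2$.

The threshold comes from the curvature of the subproblem's optimal value as a function of its multiplier. For $1<q\le2$, we prove that the logarithm of this curvature, slightly regularized, has polylogarithmic total variation. An algorithm can first isolate a region of nearly constant curvature and then gain many digits per visit. For $q>2$, the response of a transition probability to the multiplier can have infinite slope. We use this to hide a much deeper search tree in the rows.

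## 2 Related Work

Robust MDPs with rectangular ambiguity sets were developed by Iyengar (2005), Nilim and El Ghaoui (2005) and Wiesemann et al. (2013). Ho et al. (2018, 2026) reduce their Bellman updates to a bisection over subproblems for single actions. Yang (2017) studied the Wasserstein model, Grand-Clément and Kroer (2021) gave a first-order method for it, and Yu et al. (2023) obtained quasi-linear updates. Our algorithms start from the dual formulation of Yu et al. We know of no earlier lower bound on the number of visits that grows with the accuracy.

The closest results concern multi-pass selection (Munro and Paterson, 1980) and low-dimensional optimization (Chan and Chen, 2007; Guha and McGregor, 2008; Assadi et al., 2019). Assadi et al. show that a two-dimensional linear program with $n$ constraints needs about $n^{1/(2p)}$ space in $p$ passes. Such bounds have the form $\log n/\log B$, and the input constraints can be chosen freely. Here only the centres of $L_q$ penalties on a simplex can be chosen, and the form $\log n/\log B$ fails for $1<q\le2$. A recent preprint (arXiv:2612.46638) studies how concavity speeds up root finding from pointwise evaluations, which is a different query model.

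We borrow several techniques. Narrowing a search by quantile summaries is standard in multi-pass algorithms. The lower bounds for our tree problem adapt pointer-chasing arguments (Nisan and Wigderson, 1993; Guha and McGregor, 2008). Our variation estimate uses the determinant argument for barycentric spanners (Awerbuch and Kleinberg, 2008). The new ingredients are the curvature bound, the algorithm that exploits it, and the encodings of trees in transition probabilities.

## 3 Preliminaries

Fix a state and omit it from the notation. Let $\boldsymbol b_a=\boldsymbol r_a+\lambda\boldsymbol v$ be the vector of rewards plus discounted values, scaled to lie in $[0,1]^S$. Let $\hat{\boldsymbol p}^i_a\in\Delta_S$ be the row of sample $i\in[N]$ for action $a\in[A]$. For $q<\infty$ and radius $\theta>0$, the Bellman update is (Yu et al., 2023, Proposition 4.1)
$$\gamma^\star=\min\Big\{\gamma:\sum_a\mathfrak P_a(\gamma)\le\theta^q\Big\},\tag{1}$$
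where
$$\mathfrak P_a(\gamma)=\min\Big\{\frac1N\sum_i\|\boldsymbol p^i-\hat{\boldsymbol p}^i_a\|_q^q:\ \frac1N\sum_i\boldsymbol b_a^\top\boldsymbol p^i\le\gamma,\ \boldsymbol p^i\in\Delta_S\Big\}.$$
As in their Proposition 4.3, the minimax theorem gives
$$\mathfrak P_a(\gamma)=\sup_{\alpha\ge0}\ \frac1N\sum_i\mathfrak D_{ai}(\alpha)-\alpha\gamma,\qquad \mathfrak D_{ai}(\alpha)=\min_{\boldsymbol p\in\Delta_S}\|\boldsymbol p-\hat{\boldsymbol p}^i_a\|_q^q+\alpha\boldsymbol b_a^\top\boldsymbol p.\tag{2}$$
For $q=\infty$, their Proposition 4.6 gives
$$\gamma^\star=\max_a\frac1N\sum_i\min\{\boldsymbol b_a^\top\boldsymbol p:\ \boldsymbol p\in\Delta_S,\ \|\boldsymbol p-\hat{\boldsymbol p}_a^i\|_\infty\le\theta\}.\tag{3}$$

**Visits.** An algorithm knows everything except the rows. In a *visit*, it chooses a pair $(a,i)$ and a function $\varphi:\Delta_S\to\{0,1\}^B$, and it learns $\varphi(\hat{\boldsymbol p}^i_a)$. These choices may depend on all earlier answers, and computation is free.

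Let $V_q$ be the least worst-case number of visits with which a deterministic algorithm finds $\gamma^\star$ within $\epsilon$. Define $V_q^{\rm rand}$ likewise for randomized algorithms that succeed with probability $2/3$.

**Notation.** The order $q$ is fixed, and implied constants may depend on it. Logarithms are binary unless written $\ln$. For $1<q<\infty$, we write $r=1/(q-1)$ and $\psi(y)=\operatorname{sgn}(y)|y|^r$.

**Theorem 3.1.** *For each $q\in[1,\infty]$ there is $c>0$ with the following property. Let $\epsilon=1/S$, $L=\log S$, $N,A\ge2$, $B\ge L^2$ and $NAB\le S^c$. If $1<q\le2$, assume also that $\log N\le\sqrt L$. Then*
$$V_q=\begin{cases}\Theta(NA\,L/\log B)&\text{if }q=1\text{ or }2<q<\infty,\\ \Theta\big(NA\sqrt{L/\log B}\big)&\text{if }1<q\le2,\\ \Theta(NA)&\text{if }q=\infty.\end{cases}$$
*If $N\le B^{O(1)}$, the same holds for $V_q^{\rm rand}$.*

Some restriction on $B$ relative to $S$ is necessary, since otherwise one visit could report a whole row. Theorems 4.4 and 5.3 give bounds in which $S$ and $\epsilon$ vary independently.

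## 4 Decomposition Algorithms with Few Visits

In this section $q<\infty$, $\epsilon\le1/4$, $L=\log\max\{A,S,1/\epsilon\}$ and $B\ge L^2$. We assume $\theta^q\le2A$, because the budget $2A$ already permits every choice of rows.

### 4.1 A discrete dual problem

Let $M$ be the least power of two with $M\ge2A/\epsilon^2$, and let $\tau=\epsilon/M^2$. Define
$$G_{ai}(x)=\frac{A}{\epsilon\theta^q}\,\mathfrak D_{ai}\Big(\frac{\epsilon\theta^q x}{A}\Big).$$
For $j\in[M]$, let $F_{ai}(j)$ be $G_{ai}(j)-\tau j^2/2$, rounded to $O(L)$ bits with error at most $\tau/(8M)$. Since $G_{ai}$ is concave, the *curvatures*
$$\kappa_{ai}(j)=2F_{ai}(j)-F_{ai}(j-1)-F_{ai}(j+1)$$
are positive. Write $F_a$ and $G_a$ for the averages over $i$, and set
$$R(\boldsymbol j)=\frac{\sum_aF_a(j_a)-A/\epsilon}{\sum_aj_a},\qquad R^\star=\max_{\boldsymbol j\in[M]^A}R(\boldsymbol j).$$

**Proposition 4.1.** $|R^\star-\gamma^\star|\le3\epsilon$.

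The next result is the only place where the upper bounds use $1<q\le2$.

**Proposition 4.2.** *If $1<q\le2$, then every row satisfies*
$$\sum_{j=2}^{M-2}|\ln\kappa_{ai}(j+1)-\ln\kappa_{ai}(j)|=O(L^3).$$

### 4.2 The outer loop

Let $\sigma_a(j)=F_a(j+1)-F_a(j)$, with $\sigma_a(0)=\infty$ and $\sigma_a(M)=-\infty$. Call $j$ *$\gamma$-optimal* if it maximizes $F_a(j)-\gamma j$. This means that $\sigma_a(j)\le\gamma\le\sigma_a(j-1)$.

We maintain an interval $\Gamma\ni R^\star$ of length at most $\ell$. An *anchor* for action $a$ consists of an index $j$ that is $\gamma$-optimal for some $\gamma$ within $\ell/8$ of $\Gamma$, and an estimate of $F_a(j)$ with error at most $j\ell/8$. Let $J$ be the set of integers in $[M]$ of the form $m2^k$ with integers $m<32$ and $k\ge0$. It has $O(L)$ elements.

> **Algorithm 1: Bellman update from anchors**
>
> **Initialization:** Learn every $F_a$ on $J$. Set $\Gamma=[-1,2]$ and $\ell=3$.
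>
> **While** $\ell>\epsilon$:
> 1. Obtain an anchor $j_a^\circ$ for every action.
> 2. Let $\tilde R$ be the maximum of $R$ over $\prod_a(J\cup\{j_a^\circ\})$, using the estimates at anchors outside $J$.
> 3. Replace $\Gamma$ by $\Gamma\cap[\tilde R-\ell/4,\tilde R+\ell/4]$, and halve $\ell$.
>
> **Result:** Any point of $\Gamma$.

**Proposition 4.3.** *In every iteration, $|\tilde R-R^\star|\le\ell/4$.*

### 4.3 Maintaining anchors

The savings come from using one batch of visits for many iterations. Fix an action, and put $K=200\lceil\sqrt B\rceil$ and $T=\lceil\sqrt{L/\log K}\rceil$. In a *sweep*, each of the action's $N$ rows reports $O(K)$ numbers of $O(L)$ bits. This costs $O(N)$ visits.

A row can *sketch* a monotone sequence with total change $\Delta$. It reports the first value, the number $\Delta$, and the first positions at which the change reaches $\Delta/K,2\Delta/K,\dots,\Delta$. This gives a monotone approximation with error at most $\Delta/K$. Sums and averages of sequences that are monotone in the same direction inherit this guarantee.

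We maintain a *cell*, that is, an integer interval $I$ containing every index that is $\gamma$-optimal for some $\gamma\in\Gamma$. Initially $I=[M]$. A cell remains a cell when $\Gamma$ shrinks.

**Splitting stage (only for $1<q\le2$).** Round each summand in Proposition 4.2 up to a multiple of $1/M$. Let the weight $\omega(I)$ be the sum of these numbers over $i\in[N]$ and $j\in I\cap[2,M-2]$. Repeat the following steps.

1. Sketch the cumulative weight on $I$. If $\omega(I)\le K^{-T}$, go to the modelling stage.
2. Choose at most $K$ split points whose removal leaves intervals of weight at most $2\omega(I)/K$. Learn $F_a$ at these points and at their neighbours.
3. While some split point is $\gamma$-optimal for a $\gamma\in\Gamma$, use it as the anchor. When none is, replace $I$ by the remaining interval that is a cell.

**Modelling stage.** For $I=\{m,\dots,m'\}$, let $\operatorname{mass}(I)=\sigma_a(m)-\sigma_a(m'-1)$, or $0$ if $m=m'$. Repeat the following steps.

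1. In one sweep, learn $F_a(m)$ and a nonincreasing approximation $\tilde\sigma$ of $\sigma_a$ on $\{m,\dots,m'-1\}$, with error at most $e=\rho\operatorname{mass}(I)$. After a splitting stage, interpolate the two end slopes linearly and take $\rho=2K^{-T}$. Otherwise, use a sketch and take $\rho=1/K$.
2. Let $j(\gamma)$ be the first index with $\tilde\sigma(j)\le\gamma$, or $m'$ if there is none. While $e\le\ell/8$, use $j(\gamma)$ for some $\gamma\in\Gamma$ as the anchor. Estimate its value by adding approximate slopes to $F_a(m)$.
3. When $e>\ell/8$, replace $I$ by $\{j(\max\Gamma+e),\dots,j(\min\Gamma-2e)\}$.

**Theorem 4.4.** *Let $\epsilon\le1/4$, $L=\log\max\{A,S,1/\epsilon\}$ and $B\ge L^2$. For every $q<\infty$, we have $V_q=O(NA(1+L/\log B))$. For $1<q\le2$, we also have*
$$V_q=O\Big(NA\Big(1+\sqrt{\frac L{\log B}}+\frac{\log N}{\log B}\Big)\Big).$$

## 5 Lower Bounds

### 5.1 A search problem on trees

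From now on, $K$ denotes the arity of a complete tree of depth $d$. The children of a node are numbered $0,\dots,K-1$, and the $n=K^d$ leaves are numbered $0,\dots,n-1$ from left to right.

In a *tree game*, player $i\in[N]$ holds a label $x_i(v)\in[0,K]$ for every internal node $v$. A path starts at the root and moves from $v$ to child number $\frac1N\sum_ix_i(v)$. It is promised that this average is a child number at every node of the path.

In the *tree problem*, there are $A-1$ games with separate players. The task is to find the sum of their final leaves modulo $n$. A visit returns $B$ bits that depend on one player's labels.

**Proposition 5.1.** *Let $N,A\ge2$ and $d\le B$, and let $B$ exceed an absolute constant.*

1. *For $K=N(NB)^7$, a randomized algorithm for the tree problem needs $\Omega(NAd)$ visits.*
2. *For $K=B^2$ and $N\ge100K$, a deterministic algorithm needs $\Omega(NAd)$ visits.*

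### 5.2 Encoding trees in transition probabilities

The order $q$ determines how deep a tree fits into a Bellman update of a given accuracy.

**Proposition 5.2.** *Fix $q<\infty$. Put $D=d^2$ if $1<q\le2$, and $D=d$ otherwise. There is a constant $C$ such that the following holds whenever $K\ge\max\{C,d\}$ and $\min\{S,1/\epsilon\}\ge(NAK^D)^C$.*

*The tree problem can be encoded as an instance of (1) in which $\theta$ and the $\boldsymbol b_a$ do not depend on the labels, and each row depends on at most one player's labels. Any $\epsilon$-approximation of $\gamma^\star$ determines the answer.*

**Theorem 5.3.** *For each $q<\infty$ there is $c>0$ with the following property. Let $L_-=\log\min\{S,1/\epsilon\}\ge1$, $N,A\ge2$, $B\ge L_-$ and $\log(NAB)\le cL_-$. Put $\beta=1/2$ if $1<q\le2$, and $\beta=1$ otherwise. Then*
$$V_q=\Omega\Big(NA\Big(\frac{L_-}{\log B}\Big)^{\beta}\Big),\qquad V_q^{\rm rand}=\Omega\Big(NA\Big(\frac{L_-}{\log(NB)}\Big)^{\beta}\Big).$$

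A call to the subproblem in (2) that reports a value and a slope to polylogarithmically many bits is a visit with $\log B=O(\log\log\epsilon^{-1})$. Thus, for $\epsilon=1/S$ and in the range of Theorem 5.3, every deterministic method built on such calls needs
$$\Omega\big(NA(\log\epsilon^{-1}/\log\log\epsilon^{-1})^\beta\big)$$
of them. Similarly, a $p$-pass algorithm that retains $B$ bits between rows makes $pNA$ visits. Dividing the bounds by $NA$ therefore gives lower bounds on passes.

## 6 Conclusion

In the regime of Theorem 3.1, we have determined up to constants how often a deterministic Wasserstein Bellman update must visit the sampled rows. Nested bisection is suboptimal in this measure for every finite order, but no finite order admits a count that is independent of the accuracy.

These are not bounds on running time. A visit in our algorithms may be expensive, and the lower bounds do not cover methods that combine whole rows in memory. We leave open the exact randomized complexity when $N$ is superpolynomial in $B$, and whether the term $\log N/\log B$ in Theorem 4.4 is needed.

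## A Appendix: Proofs

### A.1 Proofs of results in Section 4

**Proof of Proposition 4.1.** Let $R_G$ be the ratio $R$ with $G_a$ in place of $F_a$, defined for nonzero real $\boldsymbol x\ge0$. By (1) and (2), $\gamma\ge\gamma^\star$ holds exactly when $\sum_a(G_a(x_a)-\gamma x_a)\le A/\epsilon$ for all $\boldsymbol x\ge0$. Hence $\gamma^\star=\sup R_G$.

Each $G_a$ is concave, vanishes at $0$, and has slopes in $[0,1]$. If $\sum x_a>A/\epsilon^2$, concavity shows that scaling $\boldsymbol x$ down to the sum $A/\epsilon^2$ loses at most $\epsilon$. If $\sum x_a<A/\epsilon$, then $R_G(\boldsymbol x)<0$, whereas every point with sum $A/\epsilon^2$ has $R_G\ge-\epsilon$. So the restriction $A/\epsilon\le\sum x_a\le A/\epsilon^2$ loses at most $\epsilon$.

Now round each coordinate up to a positive integer. The numerator does not decrease, and the denominator grows by a factor of at most $1+\epsilon$. Since $R_G\le1$, this loses at most another $\epsilon$. Finally, $|F_a-G_a|\le\epsilon$ gives $|R-R_G|\le\epsilon$ on $[M]^A$. $\square$

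The proof of Proposition 4.2 uses the following lemma. We write $\operatorname{Var}$ for total variation and set $0^0=1$.

**Lemma A.1.** *Fix $s\ge0$. Let $P_1,\dots,P_m$ be polynomials of degree at most two with coefficients in $[-2,2]$, and let $c_k\in[0,1]$. Let $\mu(t)\in[0,1]$ be monotone, and let the sets $\mathcal K(t)\subseteq[m]$ shrink as $t$ grows. Put*
$$X(t)=\sum_{k\in\mathcal K(t)}c_k|P_k(\mu(t))|^s.$$
*Then $\operatorname{Var}\ln(X+\delta)=O(\log^3(m/\delta))$ for $0<\delta\le1/2$, with a constant depending on $s$.*

*Proof.* If $s=0$, then $X$ is monotone and the claim is immediate. Let $s>0$, write $\Lambda=\log(m/\delta)$, and fix a finite increasing sequence of times. We first show that, for each $y\ge\delta$, the variation of $X$ along the subsequence on which $X\le y$ is $O(\Lambda y)$.

View $P_k$ as a linear form evaluated at $\boldsymbol u(t)=(1,\mu(t),\mu(t)^2)$. We maintain a basis of $\mathbb R^3$. It starts as the standard basis scaled by $\frac12(\delta/m)^{1/s}$. Go through the subsequence in order. Whenever $\boldsymbol u(t)$ has a coordinate of absolute value greater than $2$ in the current basis, replace the corresponding basis vector by $\boldsymbol u(t)$ and start a new epoch at $t$. Each replacement at least doubles the absolute determinant, which never exceeds $6$. So there are $O(\Lambda)$ epochs.

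Consider an epoch with basis $\boldsymbol w_1,\boldsymbol w_2,\boldsymbol w_3$, and let $\mathcal K$ be the set of terms present at its start. For each $l$,
$$\sum_{k\in\mathcal K}c_k|\langle P_k,\boldsymbol w_l\rangle|^s\le y.$$
For an initial basis vector, this follows from the scaling. For $\boldsymbol w_l=\boldsymbol u(t')$, it follows from $\mathcal K\subseteq\mathcal K(t')$ and $X(t')\le y$.

At all times of the epoch, term $k$ is at most $M_k=6^sc_k\max_l|\langle P_k,\boldsymbol w_l\rangle|^s$, and $\sum_{k\in\mathcal K}M_k=O(y)$. The term has at most four monotone pieces before it is removed, so its variation over these times is at most $5M_k$. Thus each epoch contributes $O(y)$. Each step between epochs contributes at most $y$, which proves the bound $O(\Lambda y)$.

Now assign each pair of consecutive times to the level $y\in\{\delta,2\delta,4\delta,\dots\}$ for which the larger value of $X+\delta$ lies in $(y/2,y]$. There are $O(\Lambda)$ levels. For such a pair,
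$$|\Delta\ln(X+\delta)|=O(\Lambda\,|\Delta X|/y).$$
Indeed, either both values of $X+\delta$ exceed $y/4$, or $|\Delta X|\ge y/4$ while the left side is $O(\Lambda)$. The pair is also consecutive in the subsequence for $y$. Hence each level contributes $O(\Lambda^2)$. $\square$

**Proof of Proposition 4.2.** Omit $a$ and $i$, and note that $r\ge1$. For $\alpha>0$, the minimizer in (2) is
$$p_j=\big(\hat p_j+(\alpha/q)^r\psi(\mu-b_j)\big)_+,$$
where $\mu=\mu(\alpha)\in[0,1]$ is the unique solution of
$$\sum_j\max\{-\hat p_j(q/\alpha)^r,\ \psi(\mu-b_j)\}=0.$$
The left side is nondecreasing in both $\alpha$ and $\mu$, so $\mu(\alpha)$ is nonincreasing. Hence a coordinate that is zero stays zero, and the support $\mathcal J(\alpha)$ of $\boldsymbol p$ shrinks as $\alpha$ grows.

For $j\in\mathcal J$, put $w_j=|\mu-b_j|^{r-1}$. With sums over $\mathcal J$, let
$$W=\sum_jw_j,\qquad Q=\sum_{j<k}w_jw_k(b_j-b_k)^2\le W^2.$$
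By Danskin's theorem, $\mathfrak D'=\boldsymbol b^\top\boldsymbol p$, which is continuous. Consider an open interval of constant support on which $W>0$. Implicit differentiation of $\sum_jp_j=1$ gives $(\alpha\mu)'=\sum_jw_jb_j/W$, and therefore
$$-\mathfrak D''(\alpha)=rq^{-r}\alpha^{r-1}Q/W.$$
If $W$ vanishes somewhere on an interval of constant support, then $\boldsymbol b$ is constant on $\mathcal J$. The formula then holds with $Q/W=0$.

Since $\epsilon\theta^q/A\le1$, it follows that $-G''(x)=c\,x^{r-1}Q/W$ outside a finite set, for a constant $0<c\le r$. Set $\delta=\tau/(rM^r)$ and
$$H(x)=c\,x^{r-1}\frac{Q+\delta^2}{W+\delta}.$$
Because $Q\le W^2$, this fraction differs from $Q/W$ by at most $\delta$. Thus $|H+G''|\le\tau/M$ almost everywhere on $[1,M]$.

Lemma A.1 with $s=r-1$ applies to both $W$ and $Q$. On $[1,M]$ it gives
$$\operatorname{Var}\ln(H+\tau)\le\operatorname{Var}\ln H=O(L^3).$$
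Taking the rounding of $F$ into account, we have
$$\kappa(j)=(1\pm2/M)\int_{-1}^1(1-|y|)\,(H(j+y)+\tau)\,dy.$$
So $|\ln\kappa(j+1)-\ln\kappa(j)|$ is at most $O(1/M)$ plus the variation of $\ln(H+\tau)$ on $[j-1,j+2]$. Summing over $j$ proves the result. $\square$

**Proof of Proposition 4.3.** Initially $R^\star\in\Gamma$ by Proposition 4.1, and the claim preserves this property. The estimates change any value of $R$ by at most $\ell/8$, so $\tilde R\le R^\star+\ell/8$.

Let $\boldsymbol j^\star$ maximize $R$. It also maximizes $\sum_a(F_a(j_a)-R^\star j_a)$, with value $A/\epsilon$. Hence each $j_a^\star$ is $R^\star$-optimal. Walk from $j_a^\star$ towards $j_a^\circ$, and stop at the first index $j_a'\in J\cup\{j_a^\circ\}$. The spacing of $J$ gives $|j_a'-j_a^\star|\le j_a'/16$.

By concavity, the slopes along the walk lie between $R^\star$ and the value $\gamma$ for which the anchor is optimal. They are therefore within $9\ell/8$ of $R^\star$, and
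$$F_a(j'_a)-R^\star j'_a\ge F_a(j_a^\star)-R^\star j_a^\star-\ell j'_a/8.$$
Summing over $a$ gives $R(\boldsymbol j')\ge R^\star-\ell/8$. Thus $\tilde R\ge R^\star-\ell/4$. $\square$

**Proof of Theorem 4.4.** Given valid anchors, Algorithm 1 has error at most $4\epsilon$, and we rescale $\epsilon$ at the end. Its initialization takes one sweep per action. It remains to verify the two stages and count their sweeps.

*Splitting stage.* The sketch underestimates the cumulative weight by at most $\omega(I)/K$. Take as split points the first indices at which it reaches $k\omega(I)/K$, for $k\in[K]$. Every remaining interval then has weight at most $2\omega(I)/K$.

The indices that are optimal for some $\gamma\in\Gamma$ form an interval. If it contains no split point, it lies within one remaining interval, which the learned slopes identify. By Proposition 4.2, the initial weight is $O(NL^3)$. Since $K\ge L$, this stage takes $O(T+\log N/\log K)$ sweeps.

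Afterwards, the curvatures of each row in the interior of $I$ are within a factor $\exp(K^{-T})$ of each other. The same holds for their averages over the rows, and on every later cell. Linear interpolation of $\sigma_a$ therefore has error at most
$$(\exp(K^{-T})-1)\operatorname{mass}(I)\le2K^{-T}\operatorname{mass}(I).$$

*Modelling stage.* Let $\gamma\in\Gamma$ and $j=j(\gamma)$. Then $\sigma_a(j)\le\gamma+e$ and $\sigma_a(j-1)\ge\gamma-e$. For slopes inside $I$, this follows from the definition of $j(\gamma)$. For the two slopes just outside $I$, it follows because $I$ contains a $\gamma$-optimal index. So $j$ is optimal for a value within $e$ of $\gamma$. The estimate of $F_a(j)$ has error at most $je$. This gives an anchor while $e\le\ell/8$.

In step 3, every index $j$ that is optimal for a point of $\Gamma$ satisfies $\sigma_a(j)\le\max\Gamma$ and $\sigma_a(j-1)\ge\min\Gamma$. It therefore lies in the new interval, which is thus a cell. The slopes inside this cell lie in $[\min\Gamma-3e,\max\Gamma+2e]$, so its mass is at most
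$$\ell+5e\le13\rho\operatorname{mass}(I).$$

The initial mass is at most $2$, and step 3 occurs only when $e>\epsilon/8$. Hence this stage takes $O(1+L/\log K)$ sweeps when $\rho=1/K$. This version needs no splitting and is valid for every finite $q$. When $\rho=2K^{-T}$, the stage takes $O(1+L/(T\log K))=O(T)$ sweeps. $\square$

### A.2 Proofs of results in Section 5

#### A.2.1 Proof of results in Section 5.1

**Proof of Proposition 5.1, part 1.** Let $m=(NB)^7$. Draw all labels independently and uniformly from $\{0,N,\dots,(m-1)N\}$, so that the promise always holds. We first show that a deterministic algorithm with fewer than $(N-1)d$ visits finds the leaf of a single game with probability at most $1/6$.

Divide the execution into phases, where phase $t$ belongs to the node $v_t$ of the path. A phase starts with one marked player, arbitrary for $t=0$, and a player becomes marked when visited. When the algorithm is about to visit the only unmarked player $i$, we reveal the other players' labels at $v_t$, and then $x_i(v_t)$. Phase $t+1$ starts with only $i$ marked.

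Each completed phase accounts for at least $N-1$ visits, counting the one that ends it. So the algorithm stops in a phase $t<d$ with some player unmarked. At that point we reveal the labels at $v_t$ of all other players.

Given the answers and the revealed labels, the input is uniform on a product set with one factor per player. There are at most $(2^Bm)^{Nd}$ complete histories. Put $H=Nd(B+\log m)+10$. Except with probability $2^{-10}$, the product set has density at least $2^{-H}$ throughout the execution.

Put $\delta=1/(50d)$. Call $(j,v)$ *biased* if the conditional law of $x_j(v)$ is at total variation distance more than $\delta$ from uniform. At density at least $2^{-H}$, subadditivity of entropy and Pinsker's inequality allow at most $H/\delta^2$ biased pairs.

Call phase $t$ *good* if, at its start, $(j,v_t)$ is unbiased for every unmarked $j$. This remains true during the phase, since an unmarked player's factor does not change. Phase $0$ is good.

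Suppose that a good phase ends with player $i$, and condition on the history just before $x_i(v_t)$ is revealed. This fixes the biased pairs $(j,v)$ with $j\ne i$. Moreover, $v_{t+1}$ is an injective function of $x_i(v_t)$, whose law is $\delta$-close to uniform. If the density bound holds at this moment, the next phase fails to be good with probability at most $\delta+H/(\delta^2m)$.

Likewise, an algorithm that stops in a good phase guesses the next node with probability at most $\delta+1/m$. The success probability is therefore at most
$$2^{-10}+d\Big(\delta+\frac H{\delta^2m}\Big)\le\frac16,$$
because $d\le B$ and $B$ is large.

Now let a randomized algorithm solve the tree problem with $V$ visits. Some game receives at most $V/(A-1)$ visits in expectation. Simulate the other games internally, and abort before the $(N-1)d$-th visit to this game. By Markov's inequality, we find its leaf with probability at least
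$$\frac23-\frac{V}{(A-1)(N-1)d}.$$
Fixing the randomness and applying the bound above gives $V\ge(A-1)(N-1)d/2$. $\square$

**Proof of Proposition 5.1, part 2.** Let $g=\lceil N/K\rceil$, and use the labels $0$ and $N/g$. The path takes child $c$ if exactly $cg$ labels are nonzero. Call $c$ *reachable* if $N/4\le cg\le3N/4$. At least $K/4$ children are reachable.

An adversary treats each game separately. At the current node $v$, it keeps for each player a set $X_i$ of labelings of the subtree of $v$. Each member has a fixed extension to the whole tree that agrees with all answers and with the labels already chosen above $v$. The *deficiency* of a set is minus the logarithm of its density. At the start of a phase, the deficiencies will sum to at most $N/32$. This holds at the root.

A phase lasts for $\lfloor N/8\rfloor$ visits. The adversary gives the most frequent answer to each visit and restricts the player's set accordingly. This adds at most $B$ to one deficiency. Afterwards, call a player *free* if it was not visited in the phase and has deficiency at most $1/4$. At least $3N/4$ players are free.

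For each other player, fix its more frequent label at $v$. This leaves a set of labelings below $v$ of no larger deficiency. For each free player, keep both sets, one for each label at $v$. Both have deficiency at most $1$, because $X_i$ has density greater than $3/4$. The deficiencies of all these sets sum to at most $3NB$.

A set is contained in the product of its projections onto the child subtrees. The deficiencies of these projections therefore sum to at most its own. Hence, for at least half of the reachable children, the projections of all the sets have total deficiency at most $24NB/K\le N/32$. The adversary picks such a child $c$ and assigns the free labels so that exactly $cg$ labels are nonzero. It continues with the corresponding projections.

Suppose that some game receives fewer than $d\lfloor N/8\rfloor$ visits. The adversary can then finish its current phase with two different children, and complete both inputs in the way just described. With the other games fixed, the two inputs have the same transcript and different answers. So every game needs $d\lfloor N/8\rfloor$ visits. $\square$

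#### A.2.2 Proof of results in Section 5.2

Throughout, $K\ge d$ is sufficiently large in terms of $q$. We call a quantity *public* if it does not depend on the labels. Define scales by $h_0=K^{-2}$ and
$$\frac{h_t}{h_{t+1}}=\begin{cases}K^4&\text{if }q=1,\\K^{2t+4}&\text{if }1<q\le2,\\K^{\lceil4/(1-r)\rceil}&\text{if }q>2.\end{cases}$$
Thus $n\le1/h_d=K^{O(D)}$.

Let leaf $k$ have ancestors $v_0,\dots,v_{d-1}$ and child numbers $c_0,\dots,c_{d-1}$. A player with labeling $x$ defines
$$f(k)=\sum_{t<d}h_t\,(c_t-x(v_t)).$$
Then $|f(k)|<1$. At the final leaf of the game, the average of $f$ over the players is zero.

For $1\le k<n$, *gap $k$* lies between leaves $k-1$ and $k$. Its *level* is the depth of their last common ancestor. Add a gap $n$ of level $0$, with $f(n)=f(n-1)+h_0$. There are at most $K^{t+1}$ gaps of level $t$.

For a gap $k$ of level $t$, put $g_k=h_t$ and $e_k=4Kh_{t+1}$. Across this gap, term $t$ of $f$ increases by $h_t$, and each term $t'>t$ changes by at most $2Kh_{t'}$. Hence
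$$\Delta_k:=f(k)-f(k-1)\in[g_k-e_k,g_k+e_k],\qquad\sum_kg_k\le2/K.\tag{4}$$

A *gadget* is a list of states with values $b_j\in(0,1]$ and unnormalized masses $\pi_j\ge0$. Let $\delta_j(z)$ minimize $|\delta|^q+q(zb_j-1)\delta$ over $\delta\ge-\pi_j$. For $q>1$,
$$\delta_j(z)=\max\{-\pi_j,\psi(1-zb_j)\}.$$
For $q=1$, it equals $0$ if $zb_j<2$ and $-\pi_j$ if $zb_j>2$. A state is *empty* at $z$ if $\delta_j(z)=-\pi_j$. Define
$$U(z)=\sum_jb_j(\pi_j+\delta_j(z)),\qquad C(z)=\sum_j\big(|\delta_j(z)|^q-q\delta_j(z)\big).$$

**Lemma A.2.** *There are public values $b_j$, points $z_0>\dots>z_n\ge2$ and numbers $U_0,\Lambda,\eta>0$ with the following property. For every labeling, there are masses such that*
$$U(z_k)=U_0+\Lambda f(k),\qquad C(z_k)\in\eta\,(k+Nn\mathbb Z)\qquad(0\le k<n).\tag{5}$$
*The number of states, the masses, $z_0$ and $1/\eta$ are at most $(N/h_d)^{O(1)}$.*

*Proof.* We use groups of states numbered $0,\dots,n$. Group $k$ will be empty at $z_0,\dots,z_{k-1}$. In each of three cases, we establish the first identity in (5) and exhibit a continuous *adjustment* of the masses of each group $k\ge1$. The adjustment has three properties:

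- It preserves $U(z_l)$ for all $l$.
- It preserves $C(z_l)$ for $l\ge k$.
- It moves $C(z_{k-1})$ through an interval of length at least $\chi$, for a public $\chi\le1$ with $1/\chi\le h_d^{-O(1)}$.

This suffices. Put $\eta=\chi/(Nn)$, and adjust the groups in the order $n,n-1,\dots,1$. Adjusting group $k$ gives $C(z_{k-1})$ its required residue without changing the residues already set.

*Case $q=1$.* Put $z_k=3(n-k)+3$. Group $0$ is one state with $2/b=z_0+1$ and $b\pi=1+f(0)$. Group $k$ has two states, with $2/b=z_k+1$ and $2/b=z_k+2$, whose products $b\pi$ sum to $\Delta_k$. Then $U(z_k)=1+f(k)$.

An empty state contributes $2\pi=(2/b)\,b\pi$ to $C$. Varying how $\Delta_k$ is divided between the two states therefore moves $C(z_{k-1})$ through an interval of length $\Delta_k\ge h_d$.

*Case $1<q\le2$.* Give every state the value $1$. With $y=(z-1)^r$, we have $U=\sum_j(\pi_j-y)_+$. So we must interpolate $f$ by a convex function of $y$.

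Put $\rho_k=e_k/g_k$, which equals $4K^{-2t-3}$ at level $t$. The rapidly decreasing scales ensure that $\sum_k\rho_k\le8/K^2\le1/8$. Define
$$s_k=1+8\sum_{j\le k}\rho_j\in[1,2],\qquad w_k=\frac{g_k}{s_{k-1}+4\rho_k}.$$
Let $y_n=1$, $y_{k-1}=y_k+w_k$ and $z_k=1+y_k^{q-1}$. By (4), all $y_k$ lie in $[1,2]$, and
$$\Delta_k/w_k=s_{k-1}+8\rho_k\xi_k\quad\text{for some }\xi_k\in[1/4,3/4].$$

Let $\Lambda=K^{2d+1}$. Group $0$ has $\Lambda$ states of mass $y_0+1+f(0)$. Group $k$ has $8\Lambda\rho_k$ states, an integer greater than one, each of mass $y_k+\xi_kw_k$. Then $U(z_0)=\Lambda(1+f(0))$ and
$$U(z_k)-U(z_{k-1})=\Lambda w_k(s_{k-1}+8\rho_k\xi_k)=\Lambda\Delta_k.$$

To adjust group $k$, replace two of its masses $\pi$ by $\pi\pm u$, where $0\le u\le w_k/4$. Both stay in $[y_k,y_{k-1}]$, which gives the first two properties. The change in $C(z_{k-1})$ is
$$(\pi+u)^q+(\pi-u)^q-2\pi^q\ge q(q-1)2^{q-2}u^2,$$
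so its range has length $\Omega(h_d^2)$.

*Case $q>2$.* Now $r<1$. Put
$$\Lambda=\lceil2/h_d\rceil,\qquad m_k=\lceil\Lambda e_k^{1-r}\rceil\ge2,\qquad w_k=m_k/\Lambda,\qquad y_k=g_k/2-e_k.$$
Then $e_k^{1-r}\le w_k\le2e_k^{1-r}$ and $y_k\ge g_k/4$. We choose public points
$$3=z_0>\zeta_1>z_1>\dots>\zeta_n>z_n$$
such that the function
$$\Phi(z)=-(z-1)^r+\sum_kw_k\zeta_k^{-1-r}(\zeta_k-z)_+^r$$
rises by exactly $y_k$ on each of the two steps $z_{k-1}\to\zeta_k$ and $\zeta_k\to z_k$.

The points can be chosen successively by the intermediate value theorem, since term $k$ vanishes to the right of $\zeta_k$. On $[2,3]$, the first term of $\Phi$ has slope between $-1$ and $-r/2$. The total rise is at most $2/K$, so all points lie in $[5/2,3]$.

We claim that each step of gap $k$ has length at least $y_k/2$. Assume this for all earlier steps, and let the current step start at $z'$. For each $j$ with $\zeta_j\ge z'$, let $Y_j$ be the prescribed rise from $\zeta_j$ to the end of the current step. Put $x=z'-y_k/2\ge2$. By induction, $\zeta_j-x\ge Y_j/2$.

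Apply the inequality $a^r-b^r\le(a-b)a^{r-1}$, valid for $0\le b<a$, to the terms of $\Phi$ placed so far. Their total rise from $z'$ to $x$ is at most
$$\frac{y_k}2\Big(1+\sum_j(2e_j/Y_j)^{1-r}\Big).\tag{6}$$

To bound the sum, let $t$ be the level of gap $j$, and let $u$ be the least level among gaps $j,\dots,k$. The rise $Y_j$ includes a step from each of these gaps, so $Y_j\ge h_u/4$. The choice of scales gives
$$(2e_j/Y_j)^{1-r}\le32K\,(h_{t+1}/h_u)^{1-r}\le32K\cdot K^{-4(t-u+1)}.$$
For given $u$ and $t$, there are at most $K^{t-u+1}$ such gaps $j$. For $u=0$ this is the bound on all gaps of level $t$. For $u>0$, these gaps lie below the depth-$u$ ancestor of leaf $k-1$. Hence the sum in (6) is at most
$$32Kd\sum_{l\ge1}K^{-3l}\le64d/K^2\le1.$$
So the rise at $x$ is at most $y_k$, which proves the claim.

Group $0$ has $\Lambda$ states of value $1$ and mass $3+f(0)$. They are nonempty throughout $[2,3]$. Group $k$ has $m_k$ states of value $1/\zeta_k$ and mass
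$$\pi^{(k)}=\zeta_k(\Delta_k-2y_k)/w_k\in[e_k^r,9e_k^r].$$
Here we used $\Delta_k-2y_k\in[e_k,3e_k]$. Since $e_k\le4g_k/K^3$, the claim gives
$$2\pi^{(k)}\le18e_k^r\le(g_k/24)^r\le(z_{k-1}/\zeta_k-1)^r.$$
Thus group $k$ is empty for $z\ge z_{k-1}$, even if one of its masses is doubled. For $z\le\zeta_k$, its moves are $(1-z/\zeta_k)^r$, regardless of the masses. Therefore
$$U(z_k)/\Lambda=3+f(0)+\Phi(z_k)+\sum_{j\le k}(\Delta_j-2y_j)=3-2^r+f(k).$$

To adjust group $k$, replace two of its masses by $\pi^{(k)}\pm u$, where $0\le u\le\pi^{(k)}$. The first two properties follow from what we just showed. The range of $C(z_{k-1})$ has length $(2^q-2)(\pi^{(k)})^q\ge h_d^{rq}$.

In all three cases, the size bounds follow from the construction and $n\le1/h_d$. $\square$

**Proof of Proposition 5.2.** Let $X=NA/h_d$, and choose a public $G=X^{O(1)}$ such that $\sum_j(1+\pi_j)^q\le G$ for every labeling. Since $|\delta_j|\le\max\{1,\pi_j\}$, we have
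$$\Big|\sum_j\delta_j\Big|\le G,\qquad0\le U\le G,\qquad|C|\le(1+q)G.$$

Let $m$ be a large integer and let $\iota\in(0,1)$ be small, both to be chosen below. We build rows of total mass $Z=m+G$ and divide them by $Z$ at the end. This division scales $\gamma^\star$ by $1/Z$ and $\theta^q$ by $1/Z^q$.

*Actions $a<A$.* The row of player $i$ in game $a$ consists of:

- the player's gadget from Lemma A.2;
- $m$ *sources*, each of value $1$ and mass $1$;
- $m$ *sinks*, each of value $0$ and mass $(G-\sum_j\pi_j)/m$;
- states of value $1$ and mass $0$ that bring the number of states to $S$.

Let $k_a$ be the final leaf of game $a$, and put $z=z_{k_a}$. By (5), the average of $U(z)$ over the players is $U_0$. The average $\bar C_a$ of $C(z)$ lies in $\eta(k_a+n\mathbb Z)$. We claim that, for $U_0\le\gamma\le U_0+\iota$,
$$2m+\bar C_a-qz_0\iota\ \le\ \mathfrak P_a(\gamma)\ \le\ 2m+\bar C_a+O(G^2/m).\tag{7}$$

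For the lower bound, take any feasible rows and write $\boldsymbol\delta^i=\boldsymbol p^i-\hat{\boldsymbol p}^i$. The entries of $\boldsymbol\delta^i$ sum to zero, so the cost is at least
$$\frac1N\sum_i\sum_j\Big(|\delta^i_j|^q-q\delta^i_j+qzb_j(\hat p^i_j+\delta^i_j)\Big)-qz\gamma.$$
Minimize each term separately over $\delta^i_j\ge-\hat p^i_j$. A gadget gives $C(z)+qzU(z)$. A source gives $1+q$ at $\delta=-1$, because $z\ge2$. A sink gives $1-q$ at $\delta=1$, and each remaining state gives $0$. The total is $2m+\bar C_a-qz(\gamma-U_0)$.

For the upper bound, use the moves $\delta_j(z)$ in each gadget, and write $E=\sum_j\delta_j(z)$. Empty the sources and add $1-E/m$ to each sink. For $m\ge2G$, these rows are feasible and have average value $U_0$. The cost of a row is
$$m+m(1-E/m)^q+\sum_j|\delta_j(z)|^q=2m+C(z)+O(G^2/m).$$
This proves (7).

Choose $m$ and $1/\iota$ of size $X^{O(1)}$ so that both errors in (7) are at most $\eta/(8A)$, and so that $A(1+q)G+\eta\le Z^q/2$.

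*Action $A$.* This action converts the unused budget into the value of the update. One state has value $U_0/Z$, and all others have value $(U_0+\iota)/Z$. Every row puts its whole mass on one of the latter states. To lower the average value by $y\iota$, where $0\le y\le1$, an average mass $yZ$ must leave that state and enter the low state. By convexity,
$$\mathfrak P_A\big(U_0+(1-y)\iota\big)=2(Zy)^q.$$

Take the public budget $\theta^q=2m(A-1)+Z^q$. By (7), the total cost exceeds it at $y=1$ and is below it at $y=0$. The total cost is nonincreasing in $\gamma$, and it is convex and finite, hence continuous, for $\gamma>U_0$. So $\gamma^\star=U_0+(1-y^\star)\iota$ for some $y^\star\in(0,1)$ at which the budget is met exactly. Consequently,
$$\Big|Z^q-2(Zy^\star)^q-\sum_{a<A}\bar C_a\Big|\le\eta/8.$$

After normalization, an $\epsilon$-approximation of $\gamma^\star$ determines $y^\star$ within $Z\epsilon/\iota$. If $\epsilon\le\iota\eta/(16qZ^{q+1})$, it therefore determines $\sum_{a<A}\bar C_a$ within $\eta/4$. This sum lies in $\eta(\sum_{a<A}k_a+n\mathbb Z)$, so rounding recovers the answer.

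The required number of states and the required inverse accuracy are both $X^{O(1)}=(NAK^D)^{O(1)}$. $\square$

**Proof of Theorem 5.3.** For small $c$, the assumptions force $L_-$, and hence $B$, to exceed any given constant. Take $K$ from either part of Proposition 5.1, and put $d=\lfloor c'(L_-/\log K)^\beta\rfloor$. Choose $c'$ small, and then $c$ small in terms of $c'$. Then $1\le d\le B\le K$, and the size condition of Proposition 5.2 holds.

A visit to a row can be simulated by a visit to one player. Part 1 of Proposition 5.1 therefore gives the randomized bound. Part 2 gives the deterministic bound when $N\ge100B^2$. When $N<100B^2$, we have $\log(NB)=O(\log B)$, so the randomized bound implies the deterministic one. $\square$

### A.3 Proof of the result in Section 3

**Proof of Theorem 3.1.** For $q<\infty$, apply Theorems 4.4 and 5.3, in which $L=L_-=\log S$. For $1<q\le2$, the assumption on $N$ gives $\log N/\log B\le\sqrt{L/\log B}$. If $N\le B^{O(1)}$, then $\log(NB)=\Theta(\log B)$, so the randomized bounds match as well.

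For $q=\infty$, each row reports its term of (3) in one visit. For the lower bound, take $\theta=\epsilon$ and $\boldsymbol b_a=\boldsymbol e_2$, and let each row be one of the unit vectors $\boldsymbol e_1,\boldsymbol e_2$. If all rows equal $\boldsymbol e_1$, then $\gamma^\star=0$. Otherwise $\gamma^\star\ge(1-\epsilon)/N>2\epsilon$. The algorithm thus computes the OR of $NA$ bits while learning one of them per visit. This takes $\Omega(NA)$ visits, even with randomization. $\square$
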